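\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FO}{\ensuremath{\mathrm{FO}(\mathit{ID}^*)}}
\newcommand{\ESO}{\ensuremath{\mathrm{ESO}(\mathit{ID}^*)}}
\newcommand{\Temp}{\Sigma_{\mathit{Temp}}}
\newcommand{\Let}[2]{\mathrm{let}\ #1\ \mathrm{in}\ #2}
\newcommand{\bind}[2]{\langle #1:=#2\rangle}
\newcommand{\exso}{\exists_{\mathit{SO}}}
\newcommand{\rul}{\leftarrow}
\newcommand{\II}{\mathcal{I}}
\newcommand{\tc}{\mathit{tc}}

\title{Eliminating simple templates by local binding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Templates allow a logical specification to reuse a concept without
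repeating its definition. Dasseville, van der Hallen, Janssens and
Denecker model them as second order definitions. Their main theorem
says that, for a fixed library of non-recursive simple templates, an
\ESO{} formula that uses but does not define template symbols has
template-free translations of polynomial size: one in \ESO{}, and one
in \FO{} with auxiliary symbols. We give a simpler proof. It rests on
one operation, which binds a symbol locally to a slice of another
symbol. This operation both passes arguments to templates and removes
second order quantifiers where they stand. No quantifier is moved and
no predicate is substituted into a definition. For a fixed library,
the two translations have linear and quadratic size.
\end{abstract}

\section{Introduction}

A concept such as transitive closure is needed in many specifications,
often for several relations at once. A template states it once:
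\begin{equation}\label{eq:tc}
\bigl\{\forall P,Q\,\bigl(\tc(P,Q)\rul
 \{\forall x,y\,(Q(x,y)\rul P(x,y)\lor
 \exists z\,(Q(x,z)\land Q(z,y)))\}\bigr)\bigr\}.
\end{equation}
In this example from \cite{DHJD}, the inner rule set is an inductive
definition, and the outer one gives it a name. One would like such
names to be a convenience that a compiler can remove cheaply. The
theorem in Section~6.3 of \cite{DHJD} says so for non-recursive simple
templates in \ESO{}, existential second order logic with nested
inductive definitions. It adds that the second order quantifiers can
be removed too, at the price of auxiliary symbols.

The proof sketched there substitutes actual for formal parameters,
carries the second order quantifiers to the front while raising the
arity of the quantified predicates, and then drops these quantifiers.
To complete it, one needs a law for moving a quantifier past each
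construct of the language. One must also determine what the
substitutions do to well-founded models. This is the delicate point,
since changing the predicates of a rule set can change what it
defines. Indeed, taken literally, both substitutions can alter the
meaning of a formula (Section~\ref{sec:compare}).

The purpose of this paper is a proof in which neither task arises. To
make a predicate $P$ stand for something else in a formula $\theta$,
we leave $\theta$ as it is and write
\[
\Let{\{\forall\bar y\,(P(\bar y)\rul R(\bar u,\bar y))\}}{\theta}.
\]
When $\bar u$ is empty, this passes the argument $R$ to a template.
When $R$ is new and $\bar u$ lists the enclosing variables, it
replaces a quantifier over $P$. The definitions inside $\theta$ are
untouched, so nothing has to be proved about them.

Section~\ref{sec:bind} introduces the operation.
Section~\ref{sec:templates} applies it twice and derives the theorem
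(Theorem~\ref{thm:main}). The proof covers finite and infinite
domains, function symbols as arguments and under quantifiers, and
templates that call other templates. It uses the definitions of
\cite{DHJD} but none of its results.

\section{Related Work}

Templates and macros for answer set programming were proposed by Ianni
et al.~\cite{Ianni} and Baral et al.~\cite{Baral}, and revisited by
Alviano et al.~\cite{Alviano}. In these systems a template is
explained through its expansion. Dasseville et al.~\cite{DHJD} instead
give templates a meaning of their own, building on the logic FO(ID)
\cite{DT}, so that the correctness of expansion becomes something to
prove. Their compositional approach was later extended to a typed
higher order logic \cite{DHBJD}. The theorem proved here is theirs, as
is the plan of removing templates first and quantifiers second. We
know of no proof of it other than the one in \cite{DHJD}.

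Our ingredients are classical. The correspondence between passing a
parameter and making a local definition goes back to Landin
\cite{Landin}. Removing quantifiers without first computing a prenex
form is known as structural Skolemization \cite{BL,BGIJ}. Coding a
family of relations as one relation of higher arity is standard in
second order logic \cite{Leivant} and is also used in \cite{DHJD}.
What we add is the observation that the let-construct makes these
devices usable without looking inside an inductive definition.

\section{Preliminaries}

We recall the part of the framework of \cite{DHJD} that the theorem
concerns.

\paragraph{Symbols and interpretations.}
The \emph{first order symbols} are the predicate and function symbols;
variables and constants are function symbols of arity $0$. The
vocabulary $\Temp$ consists of \emph{template symbols}, which are
predicates over domain elements, relations and functions. Interpreted
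symbols, such as those of arithmetic, may occur in any formula and are
not listed in vocabularies. An interpretation $I$ has an arbitrary
non-empty domain, and $I[s:v]$ is $I$ with the value $v$ for $s$. In a
\emph{partial} interpretation $\II$, predicates take values in
$\mathbf f<\mathbf u<\mathbf t$, while functions remain ordinary
functions. Interpretations are \emph{exact} (two-valued) unless stated
otherwise. Two theories are \emph{$\Sigma$-equivalent} if the same
$\Sigma$-interpretations can be expanded to models of them.

\paragraph{Syntax.}
Consider the grammar
\[
\theta ::= p(\bar t)\mid\Delta\mid\neg\theta\mid\theta\land\theta\mid
\exists x\,\theta\mid\Let{\Delta}{\theta}\mid T(\bar a)\mid
\exso s\,\theta .
\]
Here $p$ is a first order predicate, $\bar t$ a tuple of terms, $x$ a
variable and $s$ a first order symbol. A \emph{call} $T(\bar a)$
applies a template symbol to terms and first order symbols. The first
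six clauses generate \FO{}. A \emph{definition} $\Delta$ is a finite
set of rules $\forall\bar y\,(p(\bar y)\rul\beta)$ with $\beta$ in
\FO{}. The predicates in its heads are its \emph{defined} symbols, and
its other free symbols are its \emph{parameters}. The defined symbols
are free in $\Delta$ and bound in $\Let{\Delta}{\theta}$.

A formula is in \ESO{} if each $\exso$ lies under an even number of
negations. The quantifier $\forall_{\mathit{SO}}$, which \cite{DHJD}
allows under an odd number of negations, is read as $\neg\exso\neg$.
The size $|\theta|$ counts occurrences of symbols. Binders carry their
types, so arities are bounded by the size.

\paragraph{Semantics.}
A definition $\Delta$ holds in $I$ if $I$ is the well-founded model of
$\Delta$ for the values that $I$ gives to the parameters. This model
is the least precise partial interpretation of the defined symbols
such that:
\begin{enumerate}
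\item each defined atom has the maximum of the values of its bodies;
\item making some true defined atoms (at least one) unknown and some
  unknown ones true always leaves a rule instance whose body is true
  and whose head is not;
\item there is no non-empty set of unknown defined atoms whose bodies
  all become false when these atoms are made false.
\end{enumerate}
Bodies are evaluated by Kleene's rules. A nested definition is true
(false) in $\II$ if it is true (false) in every exact refinement of
$\II$, and unknown otherwise. We need two immediate consequences.
\begin{itemize}
\item[(W1)] The well-founded model depends on the bodies only through
  their truth values in partial interpretations.
\item[(W2)] If $p$ does not occur in $\beta$, then
  $\{\forall\bar y\,(p(\bar y)\rul\beta)\}$ has an exact well-founded
  model, and it holds iff
  $\forall\bar y\,(p(\bar y)\Leftrightarrow\beta)$ does.
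\end{itemize}
For (W2), condition 1 leaves one candidate, which is exact. It meets
condition 2 because a true body stays true when $p$ changes, and
condition 3 vacuously. This applies to second order $p$ as well.

The formula $\Let{\Delta}{\theta}$ says that $\Delta\land\theta$ holds
for some values of the defined symbols. Here $\Delta$ must be
\emph{paradox-free}: its well-founded model is exact for exact
parameters. Writing $I^\Delta$ for $I$ updated with this model, we
have $I\models\Let{\Delta}{\theta}$ iff $I^\Delta\models\theta$.

\paragraph{Libraries.}
A \emph{library of non-recursive simple templates} is a finite set $L$
containing, for each $T\in\Temp$, one definition
$\{\forall\bar z\,(T(\bar z)\rul\beta_T)\}$. The body $\beta_T$ is
built by the first seven clauses of the grammar, and its free first
order symbols are among $\bar z$. It calls only templates below $T$ in
a fixed strict order. By (W2) and induction along this order, an
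interpretation of first order symbols has exactly one expansion to
$\Temp$ that satisfies $L$, and for every model $J$ of $L$,
\begin{equation}\label{eq:call}
J\models T(\bar a)\quad\text{iff}\quad
J[\bar z:\bar a^J]\models\beta_T .
\end{equation}

\section{Binding a symbol to a slice}\label{sec:bind}

\begin{definition}
A \emph{slice} is an expression $a=r(\bar u,\cdot)$, where $r$ is a
first order symbol and the terms $\bar u$ fill its first argument
places. Its value $a^I$ is the map
$\bar d\mapsto r^I(\bar u^I,\bar d)$.
\end{definition}

A symbol is a slice with no place filled, and a term is a slice with
all places filled. Thus every argument of a call is a slice.

\begin{definition}
Let $\theta$ be a formula without calls, $s$ a first order symbol, and
$a=r(\bar u,\cdot)$ a slice of the same type in which $s$ does not
occur. Assume, renaming if necessary, that $\theta$ binds neither $s$
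nor a symbol of $a$. With $\bar y$ fresh, put
\[
\theta\bind{s}{a}=
\begin{cases}
\Let{\{\forall\bar y\,(s(\bar y)\rul r(\bar u,\bar y))\}}{\theta}
 &\text{if $s$ is a predicate,}\\
\theta\text{ with every term }s(\bar t)\text{ changed to }
 r(\bar u,\bar t)
 &\text{if $s$ is a function.}
\end{cases}
\]
\end{definition}

The operation preserves membership in \FO{} and in \ESO{}.

\begin{proposition}\label{prop:bind}
$I\models\theta\bind{s}{a}$ iff $I[s:a^I]\models\theta$.
\end{proposition}

\begin{proof}
If $s$ is a predicate, the new definition gives it the value $a^I$ by
(W2).

If $s$ is a function, this is the usual substitution lemma: by
induction on $\theta$, the value of $\theta\bind{s}{a}$ in any partial
$\II$ is that of $\theta$ in $\II[s:a^\II]$. For atoms, corresponding
terms have equal values. Connectives, quantifiers and let preserve the
claim, as nothing is captured. For a definition, the heads are
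unchanged and $a^\II$ does not depend on any predicate, so the
induction hypothesis for the bodies and (W1) apply.
\end{proof}

\section{Templates}\label{sec:templates}

Fix a library $L$ of non-recursive simple templates.

\subsection{Removing calls}

\begin{definition}
The \emph{expansion} $\theta^\circ$ of $\theta$ is obtained by
replacing each call $T(a_1,\dots,a_k)$ with
\[
\beta_T^\circ\bind{z_1}{a_1}\cdots\bind{z_k}{a_k},
\]
where the formal parameters $z_i$ have been given fresh names.
\end{definition}

This is a recursion along the order of $L$. Each replacement is an
\FO{} formula whose free symbols occur in $\bar a$.

\begin{proposition}\label{prop:calls}
The formulas $\theta$ and $\theta^\circ$ agree in every model $J$
of $L$.
\end{proposition}

\begin{proof}
We use induction along the order of $L$. Calls lie outside rule
bodies, so they are evaluated only in exact models of $L$, and it
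suffices to treat a single call $T(\bar a)$. No $z_i$ occurs in
$\bar a$. So by Proposition~\ref{prop:bind}, the replacement holds in
$J$ iff $J[\bar z:\bar a^J]\models\beta_T^\circ$. By the induction
hypothesis and \eqref{eq:call}, this means $J\models T(\bar a)$.
\end{proof}

\subsection{Removing second order quantifiers}

We write $C[\theta]$ for a formula with a marked occurrence of
$\theta$. We assume that distinct binders bind distinct symbols, none
of which also occurs free.

\begin{proposition}\label{prop:skolem}
Let $\chi=C[\exso s\,\psi]$ be an \ESO{} formula without calls, in
which the marked quantifier is not in the scope of another $\exso$.
Let $\bar x$ list the variables quantified on the path from the root
to it, let $s'$ be a new symbol, and put
\[
\chi'=C[\,\psi\bind{s}{s'(\bar x,\cdot)}\,].
\]
Then $I\models\chi$ iff $I[s':v]\models\chi'$ for some value $v$.
\end{proposition}

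\begin{proof}
Rule bodies contain no $\exso$, so the path passes only through
$\land$, $\exists x_i$, the scopes of lets, and an even number of
negations. A tuple $\bar d$ of values for $\bar x$ therefore
determines the interpretation $I_{\bar d}$ in which the marked
position is evaluated: start from $I$, assign $d_i$ at $\exists x_i$,
and pass from $J$ to $J^\Delta$ at a let with definition $\Delta$.
Moreover,
\begin{equation}\label{eq:mono}
\text{if $I_{\bar d}\models\theta\Rightarrow\theta'$ for all $\bar d$,
then $I\models C[\theta]\Rightarrow C[\theta']$,}
\end{equation}
since on the way back to the root each negation reverses the
implication and every other step preserves it.

We apply \eqref{eq:mono} to $I[s':v]$. As $s'$ does not occur in $C$,
the marked position is now evaluated in $I_{\bar d}[s':v]$. There, by
Proposition~\ref{prop:bind}, the old and the new subformula say,
respectively,
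\[
\text{(i) } I_{\bar d}[s:w]\models\psi\text{ for some }w,
\qquad\qquad
\text{(ii) } I_{\bar d}[s:v(\bar d,\cdot)]\models\psi .
\]
For every $v$, (ii) implies (i), so $\chi'$ implies $\chi$.
Conversely, for each $\bar d$ choose $v(\bar d,\cdot)$ to be a witness
for (i) if there is one, and arbitrary otherwise. For this $v$, (i)
implies (ii), so $I\models\chi$ gives $I[s':v]\models\chi'$.
\end{proof}

As with ordinary Skolemization, the last step uses the axiom of choice
when the domain is infinite.

\subsection{The elimination theorem}

\begin{theorem}[Dasseville et al.~\cite{DHJD}]\label{thm:main}
Let $L$ be a library of non-recursive simple templates, $\Sigma$ a
first order vocabulary disjoint from $\Temp$, and $\varphi$ an \ESO{}
formula over $\Sigma\cup\Temp$ that defines no template symbol. Then
$\{\varphi\}\cup L$ is $\Sigma$-equivalent to
\begin{enumerate}
\item an \ESO{} formula $\varphi_1$ over $\Sigma$ of size at most
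  $c_L|\varphi|$, where $c_L$ depends only on $L$;
\item an \FO{} formula $\varphi_2$ over an extension of $\Sigma$, of
  size $O(c_L^2|\varphi|^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi_1=\varphi^\circ$. Every $\Sigma$-interpretation expands
to a model of $L$, so Proposition~\ref{prop:calls} gives the first
equivalence. Rename the bound symbols of $\varphi_1$ apart, and apply
Proposition~\ref{prop:skolem} to each $\exso$, outermost first. The
result $\varphi_2$ is in \FO{} and is $\Sigma$-equivalent to
$\varphi_1$.

It remains to count. The replacement of $T(\bar a)$ consists of
$\beta_T^\circ$, with an argument inserted at some of its symbols, and
one let per predicate parameter. Its size is thus at most
$c_L|T(\bar a)|$ for a constant $c_L\geq1$, and
$n=|\varphi_1|\leq c_L|\varphi|$. In the second phase each list
$\bar x$ has length at most $n$. A predicate quantifier costs one let
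of size $O(n)$. A function quantifier costs at most $n$ variables per
occurrence of its symbol in $\varphi_1$. No subformula or subterm is
duplicated, so $|\varphi_2|=O(n^2)$.
\end{proof}

If each template has size at most $m$, then each level of the library
multiplies the bound on the expanded bodies by $O(m)$. Hence
$c_L=m^{O(\#L)}$, which is the exponential dependence on the number of
templates noted in \cite{DHJD}.

\subsection{Calls in rule bodies}

The grammar of \cite{DHJD} keeps calls out of the bodies of first
order rules. If they are admitted there, in $\varphi$ or in the
library, a call may receive partial predicates as arguments and needs
a three-valued meaning. Suppose it is given the same one as a nested
definition, called the ultimate approximation in \cite{DHJD}: it is
true (false) if it is so in all exact refinements, and unknown
otherwise.

Theorem~\ref{thm:main} then remains true. For a call in a rule body,
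use instead of its replacement $\gamma$ the formula
\[
\Let{\{q\rul q\}}{\{q\rul\neg\gamma\}},
\]
with $q$ a fresh proposition. The let makes $q$ false, so by (W2) the
second definition holds in an exact refinement iff $\gamma$ does. The
formula therefore has the value of the call in every partial
interpretation whose template symbols are interpreted according to
$L$. By (W1), Proposition~\ref{prop:calls} carries over. The overhead
per call is constant, and the rest of the proof is unchanged.

\subsection{Comparison with substitution}\label{sec:compare}

The following examples are not needed for the proof. They show what an
argument by substitution of predicates has to overcome.

\begin{example}
With the template \eqref{eq:tc}, the call $\tc(R,R)$ says that $R$ is
its own transitive closure, that is, that $R$ is transitive.
Substituting $R$ for $P$ and $Q$ gives
\[
\{\forall x,y\,(R(x,y)\rul R(x,y)\lor
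\exists z\,(R(x,z)\land R(z,y)))\},
\]
which says that $R$ is empty. A parameter has become a defined symbol.
In our expansion, $P$ and $Q$ remain different symbols that receive
the same value.
\end{example}

\begin{example}
The definition $\{\forall y\,(P(y)\rul P(y))\}$ says that $P$ is
empty. Hence
\[
\forall x\,\exso P\,
\bigl(A(x)\Leftrightarrow\{\forall y\,(P(y)\rul P(y))\}\bigr)
\]
is valid. The exchange rule of \cite{DHJD} moves the quantifier
outwards and turns the rule into $P'(y,x)\rul P'(y,x)$. Whether $x$ is
read as a parameter or as a variable of this rule, the new definition
says that all of $P'$ is empty. Its truth no longer depends on $x$, so
the new formula fails whenever $A$ holds of some elements but not all.
Proposition~\ref{prop:skolem} gives instead
\[
\forall x\ \Let{\{\forall w\,(P(w)\rul P'(x,w))\}}
{\bigl(A(x)\Leftrightarrow\{\forall y\,(P(y)\rul P(y))\}\bigr)},
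\]
which is satisfied by taking $P'(x,w)$ to be $\neg A(x)$.
\end{example}

\section{Conclusion}

For a fixed library of non-recursive simple templates, both the calls
and the second order quantifiers of an \ESO{} formula can be replaced
where they stand by local bindings. The resulting proof needs no
normal form and no laws for shifting quantifiers. Of the well-founded
semantics it uses only that bodies matter through their truth values
and that a non-recursive rule is an equivalence. Recursive templates
lie outside the theorem, and our size bounds, like the original ones,
are exponential in the number of templates.

\end{document}
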